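# Two generic design points per heterogeneous covariate identify the sources of heterogeneity in the FMR model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the finite mixture of regression (FMR) model, an important covariate is homogeneous if all subpopulations share its coefficient, and heterogeneous otherwise. The number of design points needed to identify the whole model grows with the number of subpopulations. It is shown that the number needed for this distinction does not. Gaussian FMR models with at most $h$ heterogeneous covariates among $p$ are considered. For Lebesgue-almost every fixed design, the heterogeneous set is identifiable if and only if there are at least $\min(2h,2p-1)$ design points. The number of subpopulations may be any finite number, and the homogeneous effects are unrestricted. In contrast, the variances of the effects require $h(h+1)/2$ design points when $h\ge3$. If the number of subpopulations is $e^{o(h)}$, then $(2r+o(1))h$ design points determine whether a covariate has at most $r$ distinct effects. The constant $2r$ is optimal once $2^{2r-1}$ subpopulations are allowed. With increasing replication, a compact parameter space, and signals bounded away from zero, an indicator penalty recovers the heterogeneous set with uniform consistency at the exact threshold.

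**Keywords:** Finite mixture of regression model; Structure of covariate effects; Identifiability; Generic design

## 1. Introduction

FMR models describe data that come from several unobserved subpopulations. With many covariates, they are usually fitted by penalization (Khalili and Chen, 2007; Städler et al., 2010). Liu et al. (2020) argued that the analysis should also find the covariates that make the subpopulations differ. They divided covariates into irrelevant, homogeneous, and heterogeneous ones, and proposed a penalty that counts unequal coefficients. Their theory bounds the Kullback–Leibler excess risk over a fixed design, and leaves the recovery of this structure open. Li et al. (2022) proved selection consistency for a related method under a random design, with fixed numbers of covariates and subpopulations. Khalili et al. (2026) established the recovery of sparsity when the number of subpopulations is overspecified.

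A more basic question comes first: *if the excess risk is zero, must the structure be correct?* Existing results provide two routes to an answer.

The first is to identify the whole model. With $p$ coefficients, $Q$ subpopulations, and design points in general position, the condition of Hennig (2000) asks for $Q(p-1)+1$ points. The underlying problem is to recover a point set from its projections, and has been studied by Matoušek et al. (2008), Dym et al. (2025), and Lester and Sørensen (2026). No design with at most $(p-1)\lfloor\log_2 2Q\rfloor$ points suffices (Dym et al., 2025), so the cost of this route must grow with $Q$. Fewer random projections determine a single distribution that is fixed in advance (Tanguy et al., 2024). There, however, the exceptional designs depend on the distribution, and identifiability over a class of models does not follow.

The second route is to recover the covariance matrix of the coefficients from conditional variances, as in random coefficient models (Hermann and Holzmann, 2021). Its cost is free of $Q$, but it uses $p(p+1)/2$ design points.

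An exact answer is known for two subpopulations with equal weights and variances. This is real phase retrieval, where $2p-1$ generic points are needed in general (Balan et al., 2006), and $2h$ for $h$-sparse signals with $h<p$ (Wang and Xu, 2014).

In this article, we show that for generic designs these two-component thresholds identify the heterogeneous covariates with *every* finite number of subpopulations. Neither route above can give this result, since at the threshold neither the model nor the variances of the effects are identifiable. The proof instead moves the design into the complex numbers by a field embedding, and finds a variance that is identified there. We also treat the partially homogeneous covariates mentioned by Liu et al. (2020), whose coefficients agree in some subpopulations only. For these we obtain an asymptotically sharp threshold when $Q$ is subexponential in $h$. Finally, we show that indicator penalization attains the first threshold in replicated designs with compact parameter spaces.

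Section 2 describes the model, the estimate, and the results. Section 3 discusses their limitations. All proofs are given in Appendix A.

## 2. Methods

### 2.1. Data, model, and estimation

Let $\mathbf X=(x_{ij})$ be a fixed $n\times p$ design with rows $\mathbf x_i^T$. In the parameterization of Städler et al. (2010), the response at $\mathbf x_i$ has density

$$
f_\theta(y\mid\mathbf x_i)=\sum_{q=1}^{Q}\mu_q\frac{\rho_q}{\sqrt{2\pi}}\,e^{-\frac12(\rho_qy-\mathbf x_i^T\phi_q)^2}. \tag{1}
$$

The weights $\mu_q\ge0$ sum to one and do not depend on the covariates. Also $\rho_q=1/\sigma_q$ and $\phi_q=\beta_q/\sigma_q$. Unless a bound is stated, $Q$ is any finite number and may differ between models.

Write $\bar\phi=\sum_q\mu_q\phi_q$. Let $G_\theta$ be the distribution that puts mass $\mu_q$ at $\phi_q-\bar\phi$, and let $v_j(\theta)$ be the variance of its $j$th coordinate. The heterogeneous, homogeneous, and irrelevant covariates are

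$$
J_1(\theta)=\{j:v_j>0\},\qquad J_2(\theta)=\{j:v_j=0,\ \bar\phi_j\ne0\},\qquad J_3(\theta)=\{j:v_j=0,\ \bar\phi_j=0\}.
$$

The important covariates are $S(\theta)=J_1(\theta)\cup J_2(\theta)$.

Two models are *equivalent*, written $\theta\sim\theta'$, if their densities agree at all $n$ design points. This is the case exactly when the empirical excess risk of Liu et al. (2020) is zero. A quantity is *identifiable* in a class of models if it takes the same value on any two equivalent members.

For estimation, suppose that $m$ independent responses are observed at each design point. Let $l(\theta)$ be the log-likelihood divided by $mn$, and consider

$$
\hat\theta\in\arg\min_{\theta\in\Theta}\big\{-l(\theta)+\lambda_1\,\mathrm{pen}(\theta)+\lambda_2|J_1(\theta)|\big\}. \tag{2}
$$

With two subpopulations and a Lasso for pen, this is the indicator-penalized criterion of Liu et al. (2020).

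**Rationale.** The last penalty records whether coefficients differ and ignores the size of the difference. The results below give this choice a theoretical basis. When $Q$ is unrestricted, deciding whether the effects differ takes a linear number of design points, whereas determining their variances takes a quadratic number.

**A toy example.** Take the design points $(1,a)$ and $(1,b)$ with $a\ne b$, two equal weights, and unit variances. The coefficient pairs

$$
\pm(1,0)\qquad\text{and}\qquad\pm\Big(\frac{a+b}{b-a},\frac{-2}{b-a}\Big)
$$

both give linear predictors $\pm1$ at both points. The second covariate is irrelevant in one model and heterogeneous in the other, so full rank does not identify the structure. Next, suppose that all entries of $\mathbf X$ are $\pm1$. The pairs $\pm(1,0)$ and $\pm(0,1)$ are then equivalent for every $n$, even if the columns are orthogonal. An eigenvalue condition is therefore not enough either.

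### 2.2. Statistical properties

**Condition 1.** *The design is generic: no nonzero polynomial with rational coefficients vanishes at the entries of $\mathbf X$.*

This condition holds for Lebesgue-almost every design. In particular, it holds with probability one if the entries have a joint density, whatever their correlation. It places no restriction on the parameters. An intercept can be counted as one of the covariates, with Condition 1 imposed on the other columns (Appendix A.1). Throughout, $1\le h\le p$.

**Theorem 1.** *Assume Condition 1.*

*(a) If $\theta\sim\theta'$ and $J_1(\theta)\ne J_1(\theta')$, then*

$$
|J_1(\theta)|+|J_1(\theta')|>n.
$$

*(b) Conversely, let $A\ne B$ be subsets of $\{1,\dots,p\}$ with $|A|+|B|>n$. Then there are equivalent models, each with at most two subpopulations, whose heterogeneous sets are $A$ and $B$.*

*Consequently, $J_1$ is identifiable among all models with at most $h$ heterogeneous covariates if and only if $n\ge\min(2h,2p-1)$.*

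No separation, lower bound on the weights, or sparsity of the homogeneous effects is assumed. Adding sparsity gives the complete classification.

**Corollary 1.** *Assume Condition 1, and let $h\le s\le p$. Among models with $|J_1|\le h$ and $|S|\le s$, the triple $(J_1,J_2,J_3)$ is identifiable if and only if*

$$
n\ge\max\{\min(2h,2p-1),\ \min(2s,p)\}.
$$

*The coefficients of the homogeneous covariates are then identifiable as well.*

For $p\ge2s$ the threshold is $2s$, as in sparse linear regression with a single population. Unobserved subpopulations, however many, then add no design points to the requirement. The sizes of the differences behave differently.

**Theorem 2.** *Assume Condition 1, and let $h\ge3$. Among all models with $|J_1|\le h$, the vector $(v_1,\dots,v_p)$ is identifiable if and only if $n\ge h(h+1)/2$. If $h\le n<h(h+1)/2$, identifiability already fails with at most*

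$$
\big\lceil 2(n+1)/(h+1)\big\rceil^{\,n+1}
$$

*subpopulations.*

The next result shows that exponentially many subpopulations are needed for this failure once $n\ge(2+\varepsilon)h$. It also covers partial homogeneity.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Assume Condition 1, and let $d\ge2$.*

*(a) Suppose that $\theta\sim\theta'$, both models have at most $h$ heterogeneous covariates, $\theta$ has at most $Q$ subpopulations, and*

$$
n\ge d\,\max\{(1+\varepsilon)h,\ C_\varepsilon\log(2Q)\}.
$$

*Then $G_\theta$ and $G_{\theta'}$ have the same mixed moments up to order $d$. If $d=2r$ and covariate $j$ has at most $r$ distinct effects in either model, then the $j$th marginals of $G_\theta$ and $G_{\theta'}$ coincide.*

*(b) If $n\le d(h-1)$, there are equivalent models, with at most $h$ heterogeneous covariates and at most $2^{d-1}$ subpopulations, whose central moments of order $d$ differ. For $d=2r$, one covariate has $r$ distinct effects in one of these models and $r+1$ in the other.*

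Table 1 summarizes the thresholds. The range $\log Q=o(h)$ cannot be extended to $\log Q=O(h)$ for the moments. Indeed, for $h\ge6$, Theorem 2 shows that $3h$ design points fail to identify the variances when $Q=6^{3h+1}$.

**Table 1.** Number of generic design points required, for $3\le h<p$. The last two rows refer to $h\to\infty$.

| Quantity | Bound $Q$ on subpopulations | Design points |
|---|---|---|
| Heterogeneous set | None, or any $Q\ge2$ | $2h$ |
| Variances of the effects | None | $h(h+1)/2$ |
| Central moments up to order $d\ge2$ | $2^{d-1}\le Q\le e^{o(h)}$ | $(1+o(1))dh$ |
| Whether a covariate has at most $r$ effects | $2^{2r-1}\le Q\le e^{o(h)}$ | $(1+o(1))2rh$ |

We now turn to the estimate (2).

**Condition 2.** *The design is fixed and $m\to\infty$. The set $\Theta$ consists of all parameters with a fixed number $\bar Q$ of components, zero weights allowed, such that $\|\phi_q\|_\infty\le K$ and $|\log\rho_q|\le K$ for a fixed $K>0$. The function* pen *is nonnegative, bounded, and lower semicontinuous on $\Theta$.*

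For fixed $c>0$, define

$$
\Theta_1=\{\theta\in\Theta:\ |J_1|\le h,\ v_j\ge c\text{ for }j\in J_1\},\qquad
\Theta_2=\{\theta\in\Theta_1:\ |S|\le s,\ |\bar\phi_j|\ge c\text{ for }j\in J_2\}.
$$

**Theorem 4.** *Assume Conditions 1 and 2, and let $n\ge\min(2h,2p-1)$. Suppose that $\lambda_2\to0$, $m\lambda_2/\log m\to\infty$, and $0\le\lambda_1=o(\lambda_2)$. Then*

$$
\sup_{\theta^*\in\Theta_1}P_{\theta^*}\{J_1(\hat\theta)\ne J_1(\theta^*)\}\to0.
$$

*Suppose in addition that $n\ge\min(2s,p)$, $\mathrm{pen}(\theta)=|S(\theta)|$, and $m\lambda_1/\log m\to\infty$. Then $J_1$, $J_2$, and $J_3$ are all recovered with probability tending to one, uniformly over $\Theta_2$.*

**Remarks.** The estimate does not use $h$, $s$, or $c$, and the parameter itself need not be identifiable. The threshold in Theorem 4 is also necessary. Below it, if $\bar Q\ge2$ and $c$ is small, a rescaled pair from Theorem 1(b) lies in $\Theta_1$. Every procedure then has worst-case error probability at least $1/2$, for every $m$.

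For illustration, the melanoma analysis of Liu et al. (2020) found 49 important genes among 300, of which 32 were heterogeneous. With $h=32$ and $s=49$, and no bound on $Q$, the heterogeneous set requires 64 generic design points and the full classification requires 98. The variances require 528.

Theorems 1–3 use normality only through (A.1) and its converse. They therefore also hold for the unscaled coefficients $\beta_q$, and for Poisson mixtures with the log link.

## 3. Discussion

For generic designs, the structure of covariate effects can be identified when the model cannot, and the cost of doing so does not depend on the number of subpopulations. This gives a theoretical reason to make the structure a target in its own right.

The results have limitations. Theorems 1–3 count the design points at which the response distribution is known, and do not say that one response per point gives accurate estimates. Theorem 4 holds the design and $\bar Q$ fixed, provides no explicit number of replicates, and concerns a global minimizer of (2). Binary covariates violate Condition 1, and the toy example shows that the conclusions can then fail. It remains open whether the number of distinct effects of a covariate, when it is two or more, can be identified from $O(h)$ design points with no bound on $Q$.

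## Appendix A. Proofs

### A.1. Preliminaries

The $i$th *projection* of a distribution on $\mathbb R^p$ is its image under $u\mapsto\mathbf x_i^Tu$. A finite mixture of univariate normal densities determines the mixing distribution of their means and variances (Teicher, 1963). Hence (1) determines the distribution of $\mathbf x_i^T\phi_q$ under the weights $\mu_q$. Therefore,

$$
\theta\sim\theta'\ \Longrightarrow\ \mathbf X\bar\phi=\mathbf X\bar\phi',\ \text{ and }G_\theta,\ G_{\theta'}\text{ have the same }n\text{ projections}. \tag{A.1}
$$

Conversely, two finitely supported coefficient distributions with the same projections give equivalent models when all $\rho_q=1$.

Submatrices of a generic design are generic, and rows can be appended while preserving genericity. Equality of projections is unaffected by multiplying rows by nonzero numbers. If there is an intercept, multiply the rows by numbers that are algebraically independent over the field generated by the other entries. The result is generic, which justifies the comment after Condition 1.

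### A.2. Proofs of Theorem 1 and Corollary 1

Part (a) combines two classical devices. One is to re-embed a finitely generated field, as in Tits (1972). The other is Weyl's unitary trick: no nonzero polynomial in the matrix entries vanishes on a unitary group.

*Proof of (a).* Let $A=J_1(\theta)$ and $B=J_1(\theta')$ be distinct, with sizes $a\le b$. Then $B\setminus A\ne\emptyset$. Suppose that $n\ge a+b$. Keep $a+b$ rows and the columns in $A\cup B$, so that now $n=a+b$. The atoms of $G_\theta$ vanish outside $A$, and those of $G_{\theta'}$ vanish outside $B$.

*Step 1: a special design.* Choose an injection $j\mapsto j'$ from $A\setminus B$ to $B\setminus A$. Let $Z_0$ be the matrix whose rows are the following linear forms in $u\in\mathbb C^{A\cup B}$. For each $k\in B$, take $u_k+u_j$ if $k=j'$ for some $j$, and $u_k$ otherwise. Then, for each $j\in A$, take $u_j$.

The matrix $Z_0$ is rational and has full column rank. With $C=\mathrm{diag}(c_1,\dots,c_n)=\mathrm{diag}(I_b,-I_a)$,

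$$
H(u):=(Z_0u)^*C(Z_0u)=\sum_{k\in B\setminus A}|u_k|^2+2\,\mathrm{Re}\sum_{j\in A\setminus B}\bar u_ju_{j'}. \tag{A.2}
$$

Thus $H(u)=0$ if $u$ is supported on $A$, and $H(u)=\sum_{k\in B\setminus A}|u_k|^2$ if $u$ is supported on $B$.

*Step 2: making it generic.* Let $M$ be an $n\times n$ Hermitian matrix whose $n^2$ real parameters are algebraically independent over $\mathbb Q$. Put

$$
L=\sqrt{-1}\,CM,\qquad g=(I+L)(I-L)^{-1}.
$$

The entries of $L$ are an invertible $\mathbb Q(\sqrt{-1})$-linear function of those parameters. They are therefore algebraically independent, and $I-L$ is invertible. Since $L=I-2(g+I)^{-1}$, the entries of $g$ are algebraically independent too. The identity $L^*C+CL=0$ gives $g^*Cg=C$.

Let $Z=gZ_0$, with rows $\mathbf z_i^T$. Because $Z_0$ extends to an invertible rational matrix, the entries of $Z$ are algebraically independent. Moreover,

$$
\sum_{i=1}^nc_i|\mathbf z_i^Tu|^2=H(u)\quad\text{for all }u\in\mathbb C^{A\cup B}. \tag{A.3}
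$$

*Step 3: transferring the models.* Let $\mathbb F\subset\mathbb R$ be the field generated by the $x_{ij}$ and the coordinates of the finitely many atoms of $G_\theta$ and $G_{\theta'}$. By algebraic independence, $x_{ij}\mapsto z_{ij}$ defines an isomorphism $\mathbb Q(\mathbf X)\to\mathbb Q(Z)$. It extends to a field embedding $\psi:\mathbb F\to\mathbb C$, because $\mathbb C$ is algebraically closed and has infinite transcendence degree over $\mathbb Q(Z)$.

Apply $\psi$ to the coordinates of the atoms, leaving their weights unchanged. For every atom, $\psi(\mathbf x_i^Tu)=\mathbf z_i^T\psi(u)$. By (A.3),

$$
H(\psi(u))=\sum_ic_i|\psi(\mathbf x_i^Tu)|^2.
$$

Each summand is a function of one projection. By (A.1), $H(\psi(u))$ has the same mean under $G_\theta$ and $G_{\theta'}$. By (A.2), this says

$$
0=\sum_{k\in B\setminus A}E_{G_{\theta'}}|\psi(u_k)|^2.
$$

Each $k\in B\setminus A$ is heterogeneous in $\theta'$, and $\psi$ is injective. The right side is thus positive, a contradiction. ∎

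*Proof of (b).* Appending rows, assume $n=|A|+|B|-1$. Put $t=|A\cap B|$. Since $A\ne B$, we have $n\ge2t$. Let $D$ be diagonal, with $t$ entries equal to $-1$ and the others equal to $1$. We claim that all maximal minors of $[\mathbf X_A,\,-D\mathbf X_B]$ are nonzero.

Delete one column. For each covariate that still occurs twice, replace its two columns by their sum and difference. Up to constant factors, these are its restrictions to the rows of each sign. All nonzero entries are now multiples of distinct entries of $\mathbf X$. Each sign occurs in at least $t$ rows, so the restricted columns can be matched to distinct rows in which they are nonzero. The other columns have no zero entry and can be matched to the remaining rows. The determinant is thus a nonzero polynomial, which proves the claim.

By Cramer's rule, $\mathbf X_Aw=D\mathbf X_Bw'$ for vectors $w,w'$ with no zero entry. Extend them by zeros. The uniform distributions on $\pm w$ and on $\pm w'$ have the same projections, and their heterogeneous sets are $A$ and $B$.

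The last statement of the theorem follows because the largest value of $|A|+|B|$, over distinct sets of size at most $h$, is $\min(2h,2p-1)$. ∎

*Proof of Corollary 1.* Under the stated bound, Theorem 1 identifies $J_1$. Any $\min(2s,p)$ columns of $\mathbf X$ are linearly independent, so (A.1) identifies $\bar\phi$. Together these give $J_2$, $J_3$, and the homogeneous coefficients.

Theorem 1(b), whose models have $\bar\phi=0$, shows that the first term of the bound is necessary. If $n<\min(2s,p)$, there is a nonzero null vector of $\mathbf X$ with at most $2s$ nonzero entries. Write it as a difference of two $s$-sparse vectors with disjoint supports. These give equivalent one-component models with different $J_2$. ∎

### A.3. Proof of Theorem 2

Suppose that $n\ge h(h+1)/2$. Then $n\ge2h$, so equivalent models have the same $J_1$. Restrict to $h$ columns containing it. By genericity, the matrices $\mathbf x_i\mathbf x_i^T$ span the symmetric matrices. The variances of the projections therefore determine the covariance matrix.

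If $n<h$, Theorem 1(b) shows that the variances are not identifiable. Now let $h\le n<h(h+1)/2$, and use the first $h$ covariates. Let $(j_0,k_0)=(1,1),\dots,(j_n,k_n)$ be the first $n+1$ pairs $1\le j\le k\le h$ in lexicographic order. Put $t=\lceil2(n+1)/(h+1)\rceil\le h$. At least $t(h+1)/2$ pairs have $j\le t$, so every $j_l\le t$.

For each map $a:\{0,\dots,n\}\to\{1,\dots,t\}$, define

$$
u_a=\Big(\prod_{l=1}^nx_{l,a(l)}\Big)e_{a(0)},\qquad
w_a=\sum_\tau\mathrm{sgn}(\tau)\Big(\prod_{l=1}^nx_{l,k_{\tau(l)}}\Big)e_{k_{\tau(0)}}.
$$

Here $e_j$ is a coordinate vector. The sum is over the permutations $\tau$ of $\{0,\dots,n\}$ with $j_{\tau(l)}=a(l)$ for all $l$, and may be empty. With $a$ chosen uniformly, let $G^\pm$ be the distribution of $u_a\pm w_a$. Each has at most $t^{n+1}$ atoms.

Fix $i\ge1$, and let $a'$ be $a$ composed with the transposition of $0$ and $i$. Then $\mathbf x_i^Tu_{a'}=\mathbf x_i^Tu_a$. Composing each $\tau$ with the same transposition gives $\mathbf x_i^Tw_{a'}=-\mathbf x_i^Tw_a$. Hence $G^+$ and $G^-$ have the same projections. Since $n\ge h$, they also have the same mean.

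The variances of their first coordinates differ by

$$
\frac4{t^{n+1}}\sum_a(u_a)_1(w_a)_1=\frac4{t^{n+1}}\det\big(x_{i,j_l}\,x_{i,k_l}\big)_{i,l=1}^n,
$$

because only permutations with $\tau(0)=0$ contribute. The terms of this determinant are distinct monomials, so it is nonzero. ∎

### A.4. Two lemmas

The first lemma is a standard scaling result of the kind in Forster (2002) and Bennett et al. (2008). We include its proof.

**Lemma 1.** *Let $U_1,\dots,U_n$ be subspaces of a real space $V$ of dimension $R\ge1$. Suppose that $\sum_i\dim(U_i\cap F)\le\gamma\dim F$ for every subspace $F$, with strict inequality when $0\ne F\ne V$. Then $V$ has an inner product for which the orthogonal projections $P_i$ onto $U_i$ satisfy $\sum_iP_i\preceq\gamma I$. Equality holds if $\sum_i\dim U_i=\gamma R$.*

*Proof.* Take $V=\mathbb R^R$, and let the columns of $W_i$ be a basis of $U_i$, omitting zero subspaces. Put $\delta=\gamma R-\sum_i\dim U_i\ge0$. For positive definite $B$, let

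$$
\Psi(B)=\sum_i\log\det(W_i^TBW_i)-\gamma\log\det B+\delta\log\mathrm{tr}B.
$$

This function is invariant under rescaling of $B$. To show that it has a minimum, it is enough to show that it tends to infinity with the condition number of $B$.

Consider a sequence of matrices with eigenvalues $e^{t_1}\le\dots\le e^{t_R}$ and $t_R-t_1\to\infty$. Passing to a subsequence, their orthonormal eigenbases converge. Let $F_k$ be the span of the first $k$ limiting vectors, and put $d_k=\sum_i\dim(U_i\cap F_k)$. Let $I_i$ be the set of $k$ at which $\dim(U_i\cap F_k)$ increases.

In the limiting basis, the minor of $W_i$ on the rows $I_i$ is nonzero. The Cauchy–Binet formula then gives $\log\det(W_i^TBW_i)\ge\sum_{k\in I_i}t_k-O(1)$. Summation by parts yields

$$
\Psi(B)\ge\sum_{k=1}^Rt_k(d_k-d_{k-1}-\gamma)+\delta t_R-O(1)=\sum_{k<R}(t_{k+1}-t_k)(\gamma k-d_k)-O(1)\to\infty.
$$

At a minimizer $B$, differentiate along $B^{1/2}(I+tE)B^{1/2}$ for symmetric $E$. This gives $\sum_iP_i=\gamma I-\delta B/\mathrm{tr}B$, where $P_i$ projects onto $B^{1/2}U_i$. The inner product defined by $B$ has the required property. ∎

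The second lemma is the main step. Its comparison with a Wishart matrix adapts the method of Haagerup and Thorbjørnsen (1999), who considered square Gaussian blocks, to Gaussian vectors.

**Lemma 2.** *Let $(\xi_{ij})$ be an $n\times h$ array of indeterminates. Let $V\subset\mathbb R[\xi]^h$ be a real subspace of finite dimension $R\ge1$, and put*

$$
\pi_i(v)=\sum_j\xi_{ij}v_j,\qquad U_i=V\cap\ker\pi_i,\qquad\gamma=R^{-1}\sum_i\dim U_i.
$$

*If $\gamma\ge(1+\varepsilon)h$, then $\gamma\le c_\varepsilon\log(2R)$, where $c_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Call $\sum_i\dim(U_i\cap F)/\dim F$ the *slope* of a nonzero subspace $F$. Among the subspaces of largest slope, choose one of smallest dimension. It suffices to prove the lemma for this subspace, so replace $V$ by it. Lemma 1 then gives $\sum_iP_i=\gamma I$.

*Step 1: a singular random matrix.* Let $w_1,\dots,w_n$ be independent standard normal vectors in $\mathbb R^h$, and put

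$$
A=\sum_iw_iw_i^T\otimes P_i.
$$

Evaluation at $\xi=w$ is a linear map $E:V\to\mathbb R^h$, which is almost surely nonzero. By the definition of $U_i$, $w_i^TEP_i=0$ for every $i$. Viewed as an element of $\mathbb R^h\otimes V$, the map $E$ lies in the kernel of $A$. Thus $A$ is almost surely singular.

*Step 2: Wick's formula.* With $j_{k+1}=j_1$,

$$
\mathrm{tr}A^k=\sum_{i_1,\dots,i_k}\ \sum_{j_1,\dots,j_k}\Big(\prod_{l=1}^kw_{i_lj_l}w_{i_lj_{l+1}}\Big)\mathrm{tr}(P_{i_1}\cdots P_{i_k}).
$$

Number the $2k$ Gaussian factors in the order written. The expectation is a sum of terms $\mathrm{val}(\omega)$ over their pairings $\omega$. A pairing divides the row indices into $a(\omega)$ classes, and the column indices into $b(\omega)$ classes, within which they must be equal. We claim that

$$
|\mathrm{val}(\omega)|\le R\,\gamma^{a(\omega)}h^{b(\omega)}. \tag{A.4}
$$

The column indices contribute $h^{b(\omega)}$. It remains to bound the norm of the constrained sum of $P_{i_1}\cdots P_{i_k}$ by $\gamma^{a(\omega)}$.

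A row class of size one contributes $\gamma I$. Give each other class its own auxiliary copy of $\mathbb R^n$. At its first, intermediate, and last positions, place respectively

$$
\sum_ie_1e_i^T\otimes P_i,\qquad\sum_ie_ie_i^T\otimes P_i,\qquad\sum_ie_ie_1^T\otimes P_i,
$$

acting on that copy and on $V$. Their norms are $\sqrt\gamma$, at most $1$, and $\sqrt\gamma$. The constrained sum is the product of all these operators, compressed to $e_1$ in every auxiliary copy. This proves (A.4).

We also need two exact reductions. If $\omega$ pairs the factors $2l-1$ and $2l$, then $\mathrm{val}(\omega)$ is $\gamma$ times the value with this pair deleted, because $\sum_iP_i=\gamma I$. If it pairs $2l$ and $2l+1$, the corresponding multiplier is $h$, because $P_i^2=P_i$.

*Step 3: comparison.* On the path with vertices $1,\dots,2k$, give the edges $(2l-1,2l)$ weight $\gamma$ and the other edges weight $h$. Define

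$$
q_k(t;\gamma)=\sum_M(-1)^{|M|}\,\mathrm{wt}(M)\,t^{k-|M|},
$$

where $M$ ranges over the matchings of the path, and $\mathrm{wt}(M)$ is the product of the edge weights. The path has one perfect matching, so $q_k(0;\gamma)=(-\gamma)^k$.

Consider $4k$ factors, arranged as two consecutive copies of the path. By the reductions in Step 2,

$$
\mathbb E\,\mathrm{tr}\,q_k(A;\gamma)^2=\sum_{M,M'}(-1)^{|M|+|M'|}\sum_{\omega\supset M\cup M'}\mathrm{val}(\omega).
$$

By inclusion–exclusion, this is the sum of $\mathrm{val}(\omega)$ over the pairings that use no edge of either path.

Let $\Gamma=\lceil\gamma\rceil$, and let $W$ be an $h\times h$ standard Wishart matrix with $\Gamma$ degrees of freedom. The same identity applies to $W$, by taking $V=\mathbb R$ and $\Gamma$ projections equal to $1$. In that case, each value is exactly $\Gamma^{a(\omega)}h^{b(\omega)}$. Step 1 and (A.4) therefore give

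$$
\gamma^{2k}\le\mathbb E\,\mathrm{tr}\,q_k(A;\gamma)^2\le R\,\mathbb E\,\mathrm{tr}\,q_k(W;\Gamma)^2. \tag{A.5}
$$

*Step 4: the Wishart bound.* The polynomials $q_k=q_k(t;\Gamma)$ satisfy

$$
q_0=1,\qquad q_1=t-\Gamma,\qquad q_{k+1}=(t-\Gamma-h)q_k-\Gamma h\,q_{k-1}.
$$

Put $\kappa=h/\Gamma\le1/(1+\varepsilon)$. For $\tau\ge0$, let $z_\pm$ be the roots of $z^2-(\tau-1-\kappa)z+\kappa$. Let $\zeta=\max|z_\pm|$, so that $\zeta\ge\sqrt\kappa\ge\kappa$. With $H_k=\sum_{l=0}^kz_+^lz_-^{k-l}$ and $H_{-1}=0$, the recurrence gives

$$
|q_k(\Gamma\tau;\Gamma)|=\Gamma^k|H_k+\kappa H_{k-1}|\le(2k+1)\Gamma^k\zeta^k.
$$

If $|\sqrt\tau-1|\le\sqrt\kappa$, then $\zeta=\sqrt\kappa$. By uniform continuity, there are $\eta,\zeta_0\in(0,1)$, depending only on $\varepsilon$, such that $\zeta\le\zeta_0$ whenever $|\sqrt\tau-1|\le\sqrt\kappa+\eta$. In all cases, $\zeta\le\tau+2$.

Let $Y$ be the maximum of $(|\sqrt\tau-1|-\sqrt\kappa)_+$ over the eigenvalues $\Gamma\tau$ of $W$. The Gaussian singular value inequality states that $P(Y>y)\le2e^{-\Gamma y^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence $\mathbb Ee^{\Gamma Y^2/4}\le3$. At every eigenvalue, $\zeta\le(2+Y)^2+2\le6e^Y$.

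Take $k=\lfloor\eta^2\Gamma/80\rfloor$. We have $2kY\le\Gamma Y^2/8+8k^2/\Gamma$ and $I(Y>\eta)\le e^{\Gamma(Y^2-\eta^2)/8}$. Therefore,

$$
\mathbb E\big[(6e^Y)^{2k}I(Y>\eta)\big]\le3e^{5k-\eta^2\Gamma/8}\le3e^{-\eta^2\Gamma/16}.
$$

Since $(\Gamma/\gamma)^{2k}\le e$, inequality (A.5) implies

$$
1\le e\,Rh\,(2k+1)^2\big(\zeta_0^{2k}+3e^{-\eta^2\Gamma/16}\big).
$$

Both $h$ and $k$ are at most $\Gamma$, and the last factor decays exponentially in $\Gamma$. Thus $\Gamma\le c_\varepsilon\log(2R)$. ∎

### A.5. Proof of Theorem 3

*Proof of (a).* Since $n\ge2h$, Theorem 1 shows that the heterogeneous sets agree. Restrict to $h$ columns containing them, and put $\nu=G_\theta-G_{\theta'}$. All projections of $\nu$ vanish.

*Step 1: passing to polynomials.* Let $y_1,\dots,y_h$ be the basis dual to $\mathbf x_1,\dots,\mathbf x_h$. Every atom of either distribution is $u=\sum_{i\le h}(\mathbf x_i^Tu)y_i$, and each $\mathbf x_i^Tu$ takes at most $Q$ values. The rational span of the atoms thus has dimension at most $hQ$.

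Identify $\mathbb K=\mathbb Q(\mathbf X)$ with the field of rational functions $\mathbb Q(\xi)$. Let $\mathcal Z\subset\mathbb R$ be the rational span of all coordinates of the atoms. After clearing denominators, its $\mathbb K$-span has a basis $b_1,\dots,b_M$ in which all elements of $\mathcal Z$ have polynomial coordinates, of degree less than some $N$. Define

$$
\iota\Big(\sum_lf_lb_l\Big)=\sum_l\xi_{11}^{lN}f_l,\qquad f_l\in\mathbb K.
$$

This map is $\mathbb K$-linear, and it sends $\mathcal Z$ injectively into $\mathbb Q[\xi]$. Applying it coordinatewise, we have $\pi_i(\iota u)=\iota(\mathbf x_i^Tu)$.

Let $V$ be the real span of the vectors $\iota u$, so that $\dim V\le hQ$. Polynomial vectors with rational coefficients that are independent over $\mathbb Q$ are independent over $\mathbb R$. Hence there is a real linear map $V\to\mathbb R^h$ that sends each $\iota u$ to $u$.

*Step 2: unequal moments force a large slope.* Suppose that the moments of some order $k\le d$ differ. Then

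$$
T=\sum_u\nu(\{u\})(\iota u)^{\otimes k}\in V^{\otimes k}
$$

is nonzero, since its image in $(\mathbb R^h)^{\otimes k}$ is nonzero. Also $\pi_i^{\otimes k}T=0$, because $\pi_i(\iota u)$ depends only on $\mathbf x_i^Tu$.

Let $\gamma_0$ be the largest slope of a nonzero subspace of $V$. For any $\gamma>\gamma_0$, Lemma 1 gives an inner product with $\sum_iP_i\preceq\gamma I$. The maps $I-P_i$ and $\pi_i$ have the same kernel on $V$, so $(I-P_i)^{\otimes k}T=0$.

Let $P_i^{(l)}$ denote $P_i$ acting on the $l$th tensor factor. For fixed $i$ these projections commute, and so $I-(I-P_i)^{\otimes k}\preceq\sum_lP_i^{(l)}$. Summing over $i$,

$$
n\|T\|^2\le\sum_{l=1}^k\sum_{i=1}^n\langle T,P_i^{(l)}T\rangle\le k\gamma\|T\|^2.
$$

Thus $\gamma_0\ge n/d$. (This step is a special case of the tensor product theorem of Faltings and Wüstholz, 1994.)

*Step 3: conclusion.* We have $\gamma_0\ge(1+\varepsilon)h$. Lemma 2, applied to a subspace of slope $\gamma_0$, gives

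$$
\gamma_0\le c_\varepsilon\log(2hQ)\le c_\varepsilon\log(2Q)+c_\varepsilon\log\gamma_0.
$$

Hence $\gamma_0<C_\varepsilon\log(2Q)$ for a suitable $C_\varepsilon$. This contradicts $\gamma_0\ge n/d$, so the moments agree.

Finally, let $d=2r$, and suppose that the $j$th marginal of one distribution has at most $r$ atoms. Let $f$ be the monic polynomial with these atoms as simple roots. Then $f(u_j)^2$ has mean zero under both distributions, so both marginals are supported on the roots. Lagrange interpolation shows that the weights agree. ∎

*Proof of (b).* We use the cube construction of Matoušek et al. (2008) and Dym et al. (2025), with one coordinate normalized. Use the first $h$ covariates, and divide the rows into $d$ groups of size at most $h-1$. By genericity, there is a vector $w_l$ that is orthogonal to the rows of group $l$ and has first coordinate $1$.

Consider the distributions of $\sum_{l\in L}w_l$, where $L$ is uniform on the odd subsets, or on the even subsets, of $\{1,\dots,d\}$. Adding or removing $l$ shows that their projections agree for every row in group $l$.

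The first coordinate equals $|L|$. The sum $\sum_L(-1)^{|L|}f(|L|)$ vanishes for polynomials $f$ of degree less than $d$, and is nonzero for degree $d$. The means of this coordinate thus agree, and its central moments of order $d$ differ. For $d=2r$, it takes $r$ odd values in one distribution and $r+1$ even values in the other. ∎

### A.6. Proof of Theorem 4

All stochastic orders below are uniform in $\theta^*$. Given $\theta\in\Theta$, round each weight up to a multiple of $1/m$ and renormalize. Round the $\phi_{qj}$ and $\log\rho_q$ to a grid of mesh $1/m$ in $[-K,K]$. The result $\theta_m$ lies within $O(1/m)$ of $\theta$, in a set of size $m^{O(1)}$. Comparing the components term by term gives

$$
\log f_\theta(y\mid\mathbf x_i)\le\log f_{\theta_m}(y\mid\mathbf x_i)+C(1+y^2)/m.
$$

Hence $\sup_\theta\{l(\theta)-l(\theta_m)\}\le O_p(1/m)$.

Define the affinity

$$
\mathcal A(\theta^*,\theta)=\prod_{i=1}^n\int\sqrt{f_{\theta^*}(y\mid\mathbf x_i)f_\theta(y\mid\mathbf x_i)}\,dy.
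$$

It is continuous and at most one, with equality exactly when $\theta\sim\theta^*$. Markov's inequality gives, for real $t$,

$$
P_{\theta^*}\{l(\theta)-l(\theta^*)\ge t\}\le e^{-mnt/2}\mathcal A(\theta^*,\theta)^m. \tag{A.6}
$$

A union bound over the grid shows that $\sup_\theta l(\theta)-l(\theta^*)=O_p(\log m/m)$. A minimizer in (2) exists by compactness and lower semicontinuity, and it satisfies

$$
\lambda_1\{\mathrm{pen}(\hat\theta)-\mathrm{pen}(\theta^*)\}+\lambda_2\{|J_1(\hat\theta)|-|J_1(\theta^*)|\}\le l(\hat\theta)-l(\theta^*)\le O_p(\log m/m). \tag{A.7}
$$

The conditions on the tunings imply that $|J_1(\hat\theta)|\le|J_1(\theta^*)|$ with probability tending to one. They also imply that $l(\hat\theta)-l(\theta^*)\ge-o(1)$.

Let $\mathcal W$ be the set of $(\theta^*,\theta)\in\Theta_1\times\Theta$ with $|J_1(\theta)|\le|J_1(\theta^*)|$ and $J_1(\theta)\ne J_1(\theta^*)$. It is the finite union of the compact sets

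$$
\{\theta^*\in\Theta_1:J_1(\theta^*)=A\}\times\{\theta\in\Theta:J_1(\theta)\subset B\},\qquad B\ne A,\quad|B|\le|A|\le h.
$$

By Theorem 1, $\mathcal W$ contains no equivalent pair. The affinity is therefore bounded away from one on a neighborhood of $\mathcal W$. By (A.6) and the grid approximation, there is a constant $c'>0$ such that, with probability tending to one, $l(\theta)-l(\theta^*)\le-c'$ whenever $(\theta^*,\theta)\in\mathcal W$. This excludes $\hat\theta$ and proves the first statement.

For the second statement, work on the event $J_1(\hat\theta)=J_1(\theta^*)$. Then (A.7) gives $|S(\hat\theta)|\le|S(\theta^*)|$ with probability tending to one. The pairs in $\Theta_2\times\Theta$ with

$$
J_1(\theta)\subset J_1(\theta^*),\qquad|S(\theta)|\le|S(\theta^*)|,\qquad S(\theta)\ne S(\theta^*)
$$

again form a compact set. By Corollary 1, it contains no equivalent pair. The same argument gives $S(\hat\theta)=S(\theta^*)$ with probability tending to one. ∎
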